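# Class Means Determine the Certifiable Robustness of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The certificate of Zügner and Günnemann proves that the prediction of a graph convolutional network (GCN) survives $q$ attribute flips per node and $Q$ flips in total. We ask which budgets $(q,Q)$ it can certify if the network is chosen as well as possible, and we answer this for all subgaussian attribute distributions. Up to an error term, only the two class means matter, and a linear classifier is optimal. For $N$ nodes in the receptive field, $D$ attributes and $U$ hidden units, the error is of order $\sqrt{D\log(UN)}$ in $q$ and $\sqrt{ND\log(UN)}$ in $Q$. These orders are attained. The result holds for every graph, depth and choice of weights, and with activation bounds optimized by linear programming. On a growing star, the number of flips that a GCN can withstand increases at half the Wasserstein distance between the classes. The number that can be certified increases only at half the distance between their means.

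## 1 Introduction

A GCN [8] classifies a node by pooling evidence from its neighborhood. More evidence should make the prediction harder to overturn, but every neighbor is also a place to attack. Zügner and Günnemann [21] made this trade-off measurable. They introduced a local and a global budget for flips of binary attributes, derived a certificate from a linear program, and trained networks to satisfy it. In their experiments, certified robustness grows with the purity of a neighborhood but does not keep growing with the degree.

Training of this kind can only find networks that the certificate accepts. This raises a question: *how much of the evidence in a neighborhood can be turned into a certified budget, by any network at all?* That the relaxation is loose on particular networks says little here, since a deeper or wider network might compute the same classifier in a form that is easier to verify.

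We show that no redesign of subexponential size gets substantially past the class means. Our contributions are:

1) *A limit for all networks:* The certifiable budgets are, up to an error term, the complement of a quadrant in the $(q,Q)$-plane. Its corner is given by the differences of the class means. Size enters the error only logarithmically, and depth and weights do not enter.

2) *Tightness:* A linear classifier reaches the main term. A GCN with one hidden layer reaches the error term.

3) *Growth with the neighborhood:* For arbitrary attribute distributions on a star, we determine the exact growth rates of the robust budget and of the certifiable budget. Already for two attributes, the first can be positive while the second is zero.

The proof constructs a single affine function that is a feasible behavior of the relaxed network around typical inputs of *both* classes. The certificate cannot exclude this behavior, so it inherits the weaknesses of a linear model.

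## 2 Related Work

The certificate of [21] uses the ReLU relaxation of Wong and Kolter [20]. Later attribute certificates [6, 18] also relax each ReLU separately. Salman et al. [17] found a substantial gap for this family even with optimal LP bounds. They noted that suitable training might still produce networks on which the gap is small.

The closest theoretical work concerns expressivity. Networks of unrestricted size can approximate any continuous function in a certifiable way [2]. On the other hand, some simple functions have no encoding that is bounded *exactly* by intervals [12] or by single-neuron relaxations [3]. Mao et al. [10] study the corresponding questions for multi-neuron relaxations. These impossibility results prescribe the function or the network, and they do not limit the certified accuracy of the best classifier for a distribution. To our knowledge, no such characterization was known.

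The best *true* robustness is described by optimal transport [4, 14], and the first half of Theorem 5.2 applies that principle. For two Gaussians with equal covariance, linear classifiers are truly optimal [4]. In our setting they can be far from optimal, and it is the certificate that singles them out.

Our tools come from convex geometry. The use of a wide Gaussian as a common reference for both classes is suggested by the subgaussian comparison theorem [7]. Lemma 4.4 is a Gaussian version of an argument of Milman and Pajor [11]. Lemma 4.5 resembles the partial coloring theorems for convex sets [16]. Its first step is a known link between small-ball probabilities and covering numbers, due to Kuelbs and Li [9] and made sharp by Mourtada [13].

## 3 Preliminaries

Fix a graph and a target node whose receptive field has $N$ nodes, with attributes $X\in\{0,1\}^{N\times D}$. We consider two classes, $0$ and $1$. With more classes, the upper bounds apply to every pair.

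A *hidden unit* is a triple of layer, node and latent dimension in the sliced GCN of [21]. We number the units $v=1,\dots,U$ layer by layer. On input $Y$, unit $v$ outputs $h_v=\mathrm{ReLU}(z_v)$, where $z_v$ is affine in $(Y,h_1,\dots,h_{v-1})$. The logit of class $1$ minus that of class $0$ is an affine function $f$ of $(Y,h_1,\dots,h_U)$. By a *network* we mean any system of this form.

*Notations:* Norms and inner products of matrices are entry-wise, $\odot$ is the entry-wise product, and $\Box=[0,1]^{N\times D}$. Let
$$\mathcal B(q,Q)=\{Z:\ \|Z\|_1\le Q,\ \ \|Z_{n:}\|_1\le q\text{ for all }n\}.$$
For integer budgets $q,Q$, a matrix $Y\in\Box$ is *admissible* for $X$ if $Y-X\in\mathcal B(q,Q)$. The binary admissible matrices are the actual attacks.

***Certificates:*** Given activation bounds $R_v\le S_v$, the relaxation replaces each ReLU by
$$(z_v,h_v)\in\mathrm{conv}\{(z,\mathrm{ReLU}(z)):\ R_v\le z\le S_v\}.\tag{1}$$
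The bounds may depend on $X$ in any way. We only require them to be *LP-valid*: $R_v\le z_v\le S_v$ must hold whenever $Y$ is admissible and (1) holds for the units before $v$.

This includes the tight first-layer bounds of [21], because linear functions attain their extrema over the admissible set at binary points. It also includes interval propagation, the dual bounds of [20], and solving two linear programs per unit [17]. Some condition is needed, since exact bounds on a final unit would already solve the verification problem.

We say that $X$ is *certified for class $1$* if $f>0$ for every *binary* admissible $Y$ and all $h$ satisfying (1). For class $0$ we require $f<0$. This is the mixed-integer program of [21]. Their linear program also allows fractional $Y$, so it and its dual certify no more.

Section 4.2 of [21] states that the two programs have equal values. This does not hold in general. Take $N=D=q=Q=1$, $X=0$ and
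$$f=\mathrm{ReLU}(Y-\tfrac12)+\mathrm{ReLU}(\tfrac12-Y)-\tfrac14 .$$
The minima are $1/4$ and $-1/4$, respectively. The soundness of their certificate is unaffected. To cover both programs, we prove our upper bound for the mixed-integer program and our constructions for the linear one.

***Data:*** Let $X^0,X^1$ be the random binary attribute matrices under the two classes. Their means are $M^0,M^1$, and $M=(M^0+M^1)/2$. We assume that both are *$\sigma$-subgaussian* for some $\sigma\ge1/2$:
$$\mathbb E\exp\langle V,X^y-M^y\rangle\le\exp(\sigma^2\|V\|_2^2/2)\quad\text{for all }V.$$
This gives $\Pr(\langle V,X^y-M^y\rangle\ge t)\le e^{-t^2/(2\sigma^2)}$ for $\|V\|_2=1$ and $t\ge0$. By Hoeffding's lemma, $\sigma=\sqrt b/2$ works if the entries split into independent blocks of size at most $b$. In particular, $\sigma=\sqrt D/2$ works for *any* attribute distributions if the nodes are independent given the class.

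## 4 Certifiable Budgets of Graph Convolutional Networks

### 4.1 The Certifiable Region

**Problem 1.** *Given the laws of $X^0,X^1$ and a size $U$, determine the budgets $(q,Q)$ for which some network with $U$ hidden units is certified with high probability on both classes.*

The answer is governed by two numbers:
$$q^*=\tfrac12\max_n\|M^1_{n:}-M^0_{n:}\|_1,\qquad Q^*=\tfrac12\|M^1-M^0\|_1 .$$
Fix $\varepsilon\in(0,1)$. Below either number, no hidden layer is needed.

**Proposition 4.1.** *Suppose that*
$$q\le q^*-\sigma\sqrt{2D\log(1/\varepsilon)}\quad\text{or}\quad Q\le Q^*-\sigma\sqrt{2ND\log(1/\varepsilon)}.$$
*Then some affine $f$ is certified with probability at least $1-\varepsilon$ on each class.*

*Proof.* In the second case let $V=\mathrm{sign}(M^1-M^0)$ and $f(Y)=\langle V,Y-M\rangle$. Then $\mathbb Ef(X^1)=Q^*=-\mathbb Ef(X^0)$, and an admissible perturbation changes $f$ by at most $Q$. Apply the tail bound with $\|V\|_2^2\le ND$. In the first case keep only a row of $V$ that attains $q^*$. ∎

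Our main result is the converse, for all networks.

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $k=2\log\big(16(U+1)(N+1)/\varepsilon\big)$, and suppose that*
$$q\ge q^*+C\sigma\sqrt{Dk}\quad\text{and}\quad Q\ge Q^*+C\sigma\sqrt{NDk}.\tag{2}$$
*Then for every network with $U$ hidden units and all LP-valid bounds, there is a class $y$ such that $X^y$ is certified for $y$ with probability at most $\varepsilon$.*

If $q\ge\min(D,Q)$, increasing $q$ changes nothing, so the first condition can be dropped. The proof is completed in Sec. 4.4.

***Challenges:*** We want to replace each ReLU by a chord over an interval that does not depend on $X$. This interval must be short enough to lie inside $[R_v,S_v]$ for typical inputs of both classes. It must also be long enough to contain the values of $z_v$ at the perturbations that we use for later units. Shrinking the intervals from layer to layer would cost a factor that grows with the depth. Moreover, $X$ is a vertex of $\Box$, so each attribute can move in only one direction.

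We handle both problems by charging each unit a tiny amount of Gaussian measure. For the rest of this section assume (2), and set
$$\delta=e^{-k},\qquad s=C_0\sigma,\qquad \gamma=\mathcal N(M,s^2I).$$
Here $C_0=\max(6,2C_1)$ with $C_1$ from Lemma 4.5, and we take $C=3C_0$. The standard Gaussian measure on $\mathbb R^{N\times D}$ is $\gamma_0$.

### 4.2 Reaching Convex Sets within the Budget

For a closed convex set $\mathcal C$, let $E(\mathcal C)$ be the set of means of probability measures $\nu$ on $\mathcal C$ with $\nu\le\gamma/\delta$. We show that the attacker can usually enter $\mathcal C$ if $E(\mathcal C)$ meets $\Box$. This takes three lemmas, whose proofs are in the appendix. The first moves the mean of the data.

**Lemma 4.3.** *Let $P\in\Box$ with $\|P-M\|_2\le s\sqrt{2k}$, and let $y\in\{0,1\}$. One can couple $X^y$ with a binary, $\sqrt2\sigma$-subgaussian matrix $X'$ of mean $P$ such that, with probability at least $1-(N+1)\delta$,*
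$$X'-X^y\in\mathcal B\big(q^*+2s\sqrt{Dk},\ Q^*+2s\sqrt{NDk}\big).$$

The second provides room around the new mean.

**Lemma 4.4.** *If $P\in E(\mathcal C)$, then $\|P-M\|_2\le s\sqrt{2k}$, and the symmetric convex set $K=\{Z: P\pm sZ/\sqrt2\in\mathcal C\}$ satisfies $\gamma_0(K)\ge\delta^2$.*

The third fits the fluctuations into that room. It only shrinks entries towards their mean, which keeps the result inside $\Box$.

**Lemma 4.5.** *There is a universal constant $C_1$ with the following property. Let $\kappa\ge\max(1,\log(N+1))$, and let $K$ be closed, convex and symmetric with $\gamma_0(K)\ge e^{-\kappa}$. Let $\xi$ be a centered $\sigma_1$-subgaussian matrix, and let $\beta\ge C_1\sigma_1>0$. With probability at least $1-2e^{-\kappa}$, there is $\Theta\in\Box$ such that*
$$\Theta\odot\xi\in\beta K\quad\text{and}\quad \xi-\Theta\odot\xi\in\mathcal B\big(\beta\sqrt{D\kappa},\ \beta\sqrt{ND\kappa}\big).$$

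**Corollary 4.6.** *Let $P\in E(\mathcal C)\cap\Box$ and $y\in\{0,1\}$. With probability at least $1-(N+2)\delta$, some $Y\in\mathcal C$ is admissible for $X^y$ and agrees with $P$ in every entry where $P$ equals $0$ or $1$.*

*Proof.* Take $K$ from Lemma 4.4 and $X'$ from Lemma 4.3. Apply Lemma 4.5 with $\xi=X'-P$, $\kappa=2k$ and $\beta=s/\sqrt2$. It fails with probability at most $2\delta^2\le\delta$.

Put $Y=P+\Theta\odot\xi$. Then $Y\in\mathcal C$ by the definition of $K$. Each entry of $Y$ lies between those of $P$ and $X'$, so $Y\in\Box$. Since $Y-X'\in\mathcal B(s\sqrt{Dk},s\sqrt{NDk})$, admissibility follows from (2). Finally, a binary entry with mean $0$ or $1$ is almost surely constant, so $\xi$ vanishes there. ∎

### 4.3 Activation Bounds Common to Both Classes

Next, we cap any affine function at a level that both classes can reach, while discarding very little measure.

**Lemma 4.7.** *Let $\mathcal C$ be closed and convex with $\gamma(\mathcal C)\ge3/4$, and let $z$ be affine. There are a number $u$ and a set $H$, either a closed halfspace or the whole space, such that:*

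1. *$\gamma(\mathcal C\setminus H)\le\delta$;*
2. *$z\le u$ on $H\cap\Box$;*
3. *for each $y$, with probability at least $1-(N+2)\delta$, some $Y\in\mathcal C$ with $z(Y)\ge u$ is admissible for $X^y$.*

*Proof.* We may assume $z=\langle V,\cdot\rangle$. Write
$$E(\mathcal C)=\Big\{\delta^{-1}\!\int x\,\varphi(x)\,d\gamma(x):\ 0\le\varphi\le1_{\mathcal C},\ \int\varphi\,d\gamma=\delta\Big\}.$$
This set is convex, and it is compact by weak compactness in $L^2(\gamma)$. Every open halfspace with $M$ on its boundary meets $\mathcal C$ in measure at least $1/4\ge\delta$, and hence contains a point of $E(\mathcal C)$. So $M\in\Box$ is an interior point of $E(\mathcal C)$.

Let $P$ maximize $z$ over $E(\mathcal C)\cap\Box$. When the interiors of two convex sets meet, the normal cone of their intersection is the sum of their normal cones [15, Cor. 23.8.1]. Thus $V=V'+V''$, where $P$ maximizes $\langle V',\cdot\rangle$ over $\Box$ and $\langle V'',\cdot\rangle$ over $E(\mathcal C)$. In particular, $V'$ is supported on entries where $P$ equals $0$ or $1$.

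If $V''=0$, let $c=0$. Otherwise choose $c$ with $\gamma(\mathcal C\cap\{\langle V'',\cdot\rangle\ge c\})=\delta$. In both cases put
$$\mathcal C_+=\mathcal C\cap\{\langle V'',\cdot\rangle\ge c\},\qquad H=\{\langle V'',\cdot\rangle\le c\},\qquad u=\langle V',P\rangle+c.$$
Claims 1 and 2 follow directly.

We also have $P\in E(\mathcal C_+)$. This is trivial if $V''=0$. Otherwise $(\langle V'',x\rangle-c)(1_{\mathcal C_+}(x)-\varphi(x))\ge0$ for every feasible $\varphi$. Integrating shows that $\varphi=1_{\mathcal C_+}$ is, up to null sets, the only maximizer in direction $V''$.

Corollary 4.6 now yields an admissible $Y\in\mathcal C_+$ with $\langle V',Y\rangle=\langle V',P\rangle$. This proves claim 3. ∎

These fractional perturbations are enough to control LP-valid bounds. To defeat the mixed-integer program, we need one more perturbation that is binary. The appendix constructs it.

**Lemma 4.8.** *Let $\mathcal C$ be an intersection of at most $2U$ closed halfspaces with $\gamma(\mathcal C)\ge1-2U\delta$, and let $z$ be affine. For each $y$, with probability at least $1-(2U+N+2)\delta$, some binary $Y\in\mathcal C$ with $z(Y)\ge z(M)$ is admissible for $X^y$.*

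### 4.4 An Affine Solution of the Relaxed Network

*Proof of Theorem 4.2.* We construct closed convex sets $\mathcal C_0=\mathbb R^{N\times D}\supseteq\dots\supseteq\mathcal C_U$ with $\gamma(\mathcal C_v)\ge1-2v\delta\ge3/4$, together with affine functions $h^*_v(Y)$. None of them depends on the observed attributes or on the class.

Suppose that the first $v-1$ units have been treated. Then
$$z_v^*(Y)=z_v\big(Y,h_1^*(Y),\dots,h^*_{v-1}(Y)\big)$$
is affine. Apply Lemma 4.7 to $(\mathcal C_{v-1},z_v^*)$ and to $(\mathcal C_{v-1},-z_v^*)$. Call the results $(u_v,H)$ and $(-\ell_v,H')$, and let $\mathcal C_v=\mathcal C_{v-1}\cap H\cap H'$. Then
$$\ell_v\le z_v^*\le u_v\quad\text{on }\mathcal C_v\cap\Box.\tag{3}$$
This set contains $M$ because $\gamma(\mathcal C_v)>1/2$, so $\ell_v\le u_v$. Let $\chi_v$ be an affine function on $\mathbb R$ that agrees with the ReLU at $\ell_v$ and $u_v$. Set $h_v^*=\chi_v\circ z_v^*$.

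Fix $y$, and call $X^y$ *good* if all $2U$ events from claim 3 of Lemma 4.7 occur. For good $X^y$ we prove the following by induction on $v$:

> For every admissible $Y\in\mathcal C_v$, the values $h_1^*(Y),\dots,h_v^*(Y)$ satisfy (1).

Indeed, $\mathcal C_{v-1}$ contains an admissible point with $z_v^*\ge u_v$ and one with $z_v^*\le\ell_v$. By induction, both satisfy the constraints of the earlier units. LP-validity therefore forces $[\ell_v,u_v]\subseteq[R_v,S_v]$. By (3), for admissible $Y\in\mathcal C_v$ the point $(z_v^*(Y),h_v^*(Y))$ lies on the segment from $(\ell_v,\mathrm{ReLU}(\ell_v))$ to $(u_v,\mathrm{ReLU}(u_v))$. Hence it satisfies (1), which completes the induction.

Now consider the affine function $f^*(Y)=f(Y,h^*(Y))$. If $f^*(M)\ge0$, take $y=0$ and apply Lemma 4.8 to $\mathcal C_U$ and $f^*$. Otherwise take $y=1$ and apply it to $\mathcal C_U$ and $-f^*$. If $X^y$ is good and the lemma succeeds, the mixed-integer program has a feasible point at which $f$ lacks the required sign. So the probability of a certificate is at most
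$$2U(N+2)\delta+(2U+N+2)\delta\le4(U+1)(N+1)\delta\le\varepsilon.\qquad∎$$

***In summary:*** Budgets clearly below $q^*$ or $Q^*$ are certified by a linear classifier. Budgets clearly above both are certified by no network of moderate size. The proof uses neither weight sharing nor the shape of the ReLU, so it also covers skip connections and other activations relaxed as in (1).

## 5 What Width and Neighbors Can Buy

In this section all GCNs use the standard normalized adjacency matrix with self-loops [8]. A classifier is *robust* at $X$ if it is correct on every binary admissible perturbation.

### 5.1 Tightness of the Error Terms

Let $D$ be even and split each node's attributes into $D/2$ pairs, with all pairs independent. In class $0$, each pair is uniform on $\{00,11\}$. In class $1$, it is uniform on $\{01,10\}$. In this *pair model*, $q^*=Q^*=0$ and $\sigma=1/\sqrt2$.

**Theorem 5.1.** *Consider the pair model on the complete graph with $N$ nodes, and any $q$.*

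1. *Let $p$ divide $D/2$ and let $Q\le\sqrt{NDp}/8$. There is a GCN with one hidden layer of width $2^p$ that the linear program of [21] certifies with probability at least $1-e^{-p/16}$ on each class.*
2. *Let $Q\le D\sqrt N/12$. There is a GCN with one hidden layer of width $D$ that is robust with probability at least $1-e^{-D/32}$ on each class.*

The constructions are in the appendix. In part 1 we have $U=N2^p$. For $p\ge\max(16,\log_2N)$ and $\varepsilon=1/2$, this gives $k=O(p)$. So the global error term in (2) is attained up to a constant factor. For $N=1$ the two budgets play the same role, and the local term is attained as well.

In this range, arbitrary depth thus gains at most a constant factor over one hidden layer. For $q=D$, certifying the full budget of part 2 requires $(U+1)(N+1)\ge e^{\Omega(D)}$.

### 5.2 Growth with the Neighborhood

Let $\nu_0,\nu_1$ be arbitrary distributions on $\{0,1\}^D$, with $D$ fixed. Define
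$$\Delta=\|\mathbb E_{\nu_1}x-\mathbb E_{\nu_0}x\|_1,\qquad W_1=\min\mathbb E\|x^1-x^0\|_1,$$
where the minimum is over couplings of $\nu_0$ and $\nu_1$. Let the target be the center of a star with $N$ nodes. Under class $y$, all attribute vectors are drawn independently from $\nu_y$, so the neighborhood is perfectly pure.

**Theorem 5.2.** *Let $q=D$, $Q=\lfloor\alpha N\rfloor$ and $N\to\infty$.*

1. *If $\alpha<W_1/2$, a GCN with one hidden layer of width $2^{D+1}$ is robust on both classes with probability tending to $1$. If $\alpha>W_1/2$, no classifier achieves this.*
2. *If $\alpha<\Delta/2$, a GCN without hidden layers is certified on both classes with probability tending to $1$. If $\alpha>\Delta/2$, then for any networks with $e^{o(N)}$ units and any LP-valid bounds, the smaller of the two certification probabilities tends to $0$.*

The proof is in the appendix. If the attributes are independent within each class, then $W_1=\Delta$ and the certificate achieves the optimal rate. Any surplus $W_1-\Delta$ comes from dependence between attributes, such as the co-occurrence of words, and all of it is lost.

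For the pair model with $D=2$, we have $W_1=1$ and $\Delta=0$. A GCN of width $8$ withstands almost $N/2$ flips, while networks of polynomial size certify only $O(\sqrt{N\log N})$.

***Discussion:*** Theorem 4.2 applies to the result of any training procedure, evaluated on fresh attributes. It does not cover transductive evaluation on the very nodes that were used in the robust loss, since a large network can memorize those. It also concerns large budgets: the value $Q=12$ used in [21] lies inside the error term. Finally, it does not apply to multi-neuron relaxations, branching, bounds tightened with the output constraint, or randomized smoothing [5].

## 6 Conclusion

For subgaussian attributes, we determined the local and global budgets that the certificate of [21] can reach with the best possible network, up to error terms of optimal order. The class means fix the main term. Hidden units add a term that grows like the square root of the logarithm of their number, however they are arranged. Certifying the further robustness that a large neighborhood provides therefore requires a stronger verifier. The best budgets for a given distribution inside the error window remain to be determined.

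## References

[1] S. Artstein-Avidan, B. Klartag, V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika* 51, 2004.

[2] M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.

[3] M. Baader, M. N. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. *ICLR*, 2024.

[4] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[5] A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data. *ICML*, 2020.

[6] B. Chen, K. Marussy, O. Semeráth, G. Mussbacher, D. Varró. Certifying robustness of graph convolutional networks for node perturbation with polyhedra abstract interpretation. arXiv:2405.08645.

[7] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

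[8] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

[9] J. Kuelbs, W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 1993.

[10] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. *ICLR*, 2026.

[11] V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* 152, 2000.

[12] M. Mirman, M. Baader, M. Vechev. The fundamental limits of neural networks for interval certified robustness. *TMLR*, 2022.

[13] J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

[14] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] T. Rothvoss. Constructive discrepancy minimization for convex sets. *FOCS*, 2014.

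[17] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

[18] J. Schuchardt, Y. Scholten, S. Günnemann. Provable adversarial robustness for group equivariant tasks. *NeurIPS*, 2023.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.

[21] D. Zügner, S. Günnemann. Certifiable robustness and robust training for graph convolutional networks. *KDD*, 2019.

## 7 Appendix

**Cited results.** For a bounded set $T\subseteq\mathbb R^m$ and a standard Gaussian $G$, let $w(T)=\mathbb E\sup_{a\in T}\langle a,G\rangle$ and $\mathrm{rad}(T)=\sup_{a\in T}\|a\|_2$.

* *Gaussian concentration.* If $F$ is $L$-Lipschitz, then $F(G)$ is $L$-subgaussian. The maximum of $J$ centered $L$-subgaussian variables has mean at most $L\sqrt{2\log J}$.
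* *Sudakov–Fernique* [19, Sec. 7.2]. If the increments of one centered Gaussian process have variances at most those of another, its expected supremum is at most that of the other.
* *Talagrand's comparison* [19, Secs. 8.5–8.6]. There is a universal $C_2$ such that, for centered $\sigma_1$-subgaussian $\xi$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{a\in T}\langle a,\xi\rangle\le C_2\sigma_1\big(w(T)+t\,\mathrm{rad}(T)\big).$$
* *Functional Santaló inequality* (Ball; see [1]). If $\phi$ is even and convex with $0<\int e^{-\phi}<\infty$, and $\phi^*$ is its Legendre transform, then $\int e^{-\phi}\int e^{-\phi^*}\le(2\pi)^m$.

### 7.1 Proofs

*Proof of Lemma 4.3.* For each entry $i$, let $e_i=1$ if $P_i\ge M_i^y$ and $e_i=0$ otherwise. Choose $\lambda_i\in[0,1]$ with $P_i=(1-\lambda_i)M_i^y+\lambda_ie_i$. Obtain $X'$ by independently overwriting each $X_i^y$ with $e_i$ with probability $\lambda_i$.

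Given $X^y$, the entries of $X'$ are independent bits with means $P+(1-\lambda)\odot(X^y-M^y)$. So $\mathbb EX'=P$, and Hoeffding's lemma gives
$$\mathbb E\exp\langle V,X'-P\rangle\le\exp\big((\tfrac14+\sigma^2)\|V\|_2^2/2\big)\le\exp(\sigma^2\|V\|_2^2).$$

Let $J$ be a row or the set of all entries. Put $V_i=2e_i-1$ on $J$ and $V_i=0$ elsewhere. The number of flips in $J$ is
$$\langle V,X'-X^y\rangle=\|(P-M^y)_J\|_1+\big(\langle V,X'-P\rangle-\langle V,X^y-M^y\rangle\big).$$
The first term is at most $\|(M-M^y)_J\|_1+s\sqrt{2|J|k}$. By Hölder's inequality, the second is centered and $(1+\sqrt2)\sigma\sqrt{|J|}$-subgaussian. It therefore exceeds $(2+\sqrt2)\sigma\sqrt{|J|k}$ with probability at most $\delta$. Since $s\ge6\sigma$, we have $\sqrt2s+(2+\sqrt2)\sigma\le2s$. A union bound over the $N+1$ sets $J$ finishes the proof. ∎

*Proof of Lemma 4.4.* Let $\nu\le\gamma/\delta$ be a probability measure on $\mathcal C$ with mean $P$. By Jensen's inequality, $\langle V,P-M\rangle\le k+s^2\|V\|_2^2/2$ for all $V$. Taking $V=(P-M)/s^2$ gives the first claim.

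For a pair $(G,G')$, put $\bar G=(G+G')/2$ and $Z=(G-G')/(s\sqrt2)$. The pair then equals $\bar G\pm sZ/\sqrt2$. Under $\gamma\otimes\gamma$, the matrix $Z$ is standard Gaussian and independent of $\bar G$. The function
$$\varphi(x)=\gamma_0\{Z:\ x\pm sZ/\sqrt2\in\mathcal C\}$$
is a marginal of a log-concave function, hence log-concave by Prékopa's theorem.

Now draw $(G,G')$ from $\nu\otimes\nu\le\delta^{-2}1_{\mathcal C\times\mathcal C}\,\gamma\otimes\gamma$. Then $\bar G$ has mean $P$. Its law has a density $\psi\le\delta^{-2}\varphi$ with respect to its law under $\gamma\otimes\gamma$. Jensen's inequality and the nonnegativity of relative entropy give
$$\log\gamma_0(K)=\log\varphi(P)\ge\mathbb E\log\varphi(\bar G)\ge\log\delta^2+\mathbb E\log\psi(\bar G)\ge\log\delta^2.\qquad∎$$

*Proof of Lemma 4.5.* Let $m=ND$ and $\|a\|_*=\sup_{Z\in K}\langle a,Z\rangle\in[0,\infty]$. The polar $K^\circ=\{a:\|a\|_*\le1\}$ is symmetric and convex. It is compact because $K$ has $0$ in its interior.

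*Step 1: Covering the polar.* Let $\phi(x)=\mathrm{dist}(x,\kappa K^\circ)^2/2$. Its Legendre transform is
$$\phi^*(Z)=\|Z\|_2^2/2+\kappa\sup_{a\in K^\circ}\langle a,Z\rangle,$$
which is at most $\|Z\|_2^2/2+\kappa$ on $K$. Hence $\int e^{-\phi^*}\ge(2\pi)^{m/2}e^{-2\kappa}$, and the Santaló inequality gives
$$(2\pi)^{-m/2}\int e^{-\phi}\le e^{2\kappa}.\tag{4}$$

Let $J=\lfloor2e^{2\kappa}\rfloor+1\le e^{3\kappa}$. Suppose that $x_1,\dots,x_J\in\kappa K^\circ$ have pairwise distances at least $6\sqrt\kappa$. The Voronoi cell of $x_j$ then has $\mathcal N(x_j,I)$-measure at least $1-Je^{-36\kappa/8}>1/2$. Since $\phi(x)\le\|x-x_j\|_2^2/2$, the left side of (4) is at least $J/2>e^{2\kappa}$, a contradiction.

A maximal separated set therefore covers $K^\circ$ by at most $e^{3\kappa}$ sets
$$T_j=\{a\in K^\circ:\ \|a-a_j\|_2\le6/\sqrt\kappa\},\qquad a_j\in K^\circ.$$
The function $Z\mapsto\sup_{a\in T_j}\langle a-a_j,Z\rangle$ is $(6/\sqrt\kappa)$-Lipschitz, has Gaussian mean $w(T_j)$, and is at most $2$ on $K$. If $w(T_j)>2$, concentration gives $e^{-\kappa}\le\exp(-\kappa(w(T_j)-2)^2/72)$. Thus $w(T_j)\le11$.

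*Step 2: Clipping.* For $\eta\in\mathbb R_{\ge0}^N$ and $\rho\ge0$, define the matrix $\tau$ by $\tau_{nd}=\eta_n+\rho$. As in [21], $\eta$ and $\rho$ will be the multipliers of the local and global budgets. Let $\mathcal T$ be the set of these matrices with $\|\eta\|_1\le(D\kappa)^{-1/2}$ and $\rho\le(ND\kappa)^{-1/2}$. Then
$$\mathrm{rad}(\mathcal T)\le2/\sqrt\kappa,\qquad w(\mathcal T)\le\big(\sqrt{2\log(N+1)}+\tfrac12\big)/\sqrt\kappa\le2.$$

Let $\mathrm{clip}(a,\tau)_i=\max(-\tau_i,\min(a_i,\tau_i))$. Each entry is $1$-Lipschitz in $(a_i,\tau_i)$ for the maximum norm, so
$$\|\mathrm{clip}(a,\tau)-\mathrm{clip}(a',\tau')\|_2^2\le\|a-a'\|_2^2+\|\tau-\tau'\|_2^2.$$
By Sudakov–Fernique, $w(\mathrm{clip}(T_j,\mathcal T))\le w(T_j)+w(\mathcal T)\le13$.

The union $T=\mathrm{clip}(K^\circ,\mathcal T)$ of these sets has radius at most $2/\sqrt\kappa$. The supremum over each piece is therefore $(2/\sqrt\kappa)$-Lipschitz, and
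$$w(T)\le13+(2/\sqrt\kappa)\sqrt{6\kappa}\le18.$$
Set $C_1=20C_2$. By Talagrand's comparison with $t=\sqrt\kappa$, with probability at least $1-2e^{-\kappa}$,
$$\sup_{a\in T}\langle a,\xi\rangle\le\beta.\tag{5}$$

*Step 3: Duality.* Fix $\xi$ satisfying (5), and let $q_0=\beta\sqrt{D\kappa}$ and $Q_0=\beta\sqrt{ND\kappa}$. For all $a$ and all $\eta,\rho\ge0$,
$$\langle\mathrm{clip}(a,\tau),\xi\rangle\le\beta\|a\|_*+q_0\|\eta\|_1+Q_0\rho.\tag{6}$$
This is clear if the right side is $0$ or $\infty$. Otherwise, by homogeneity, we may scale $(a,\eta,\rho)$ so that the right side equals $\beta$. Then $a\in K^\circ$ and $\tau\in\mathcal T$, and (5) applies.

Consider the nonempty polytope
$$\mathcal S=\{\Theta\odot\xi:\ \Theta\in\Box,\ \ \xi-\Theta\odot\xi\in\mathcal B(q_0,Q_0)\}.$$
Its budget constraints are linear in $\Theta$, since $|\xi_i-\Theta_i\xi_i|=(1-\Theta_i)|\xi_i|$. Linear programming duality gives
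$$\min_{Z\in\mathcal S}\langle a,Z\rangle=\max_{\eta,\rho\ge0}\Big[\sum_i\min(a_i\xi_i,\ \tau_i|\xi_i|)-q_0\|\eta\|_1-Q_0\rho\Big].$$
We have $\min(a_i\xi_i,\tau_i|\xi_i|)\le\mathrm{clip}(a,\tau)_i\,\xi_i$. Indeed, equality holds if $a_i\xi_i\ge0$, and otherwise clipping can only increase the product.

By (6), it follows that $\min_{Z\in\mathcal S}\langle a,Z\rangle\le\beta\|a\|_*$ for every $a$. So no hyperplane strictly separates the compact convex set $\mathcal S$ from the closed convex set $\beta K$, and the two sets intersect. ∎

*Proof of Lemma 4.8.* For a standard normal $g$ and $t\ge0$,
$$\Pr(g>t)\ge e^{-(t+1)^2/2}/\sqrt{2\pi}\ge e^{-t^2}/7.$$
The complement of each defining halfspace has $\gamma$-measure at most $2U\delta\le e^{-k/2}/7$. Each halfspace therefore contains the Euclidean ball of radius $2r$ around $M$, where $r=s\sqrt{k/8}$.

Let $V$ be the gradient of $z$. Let $P$ maximize $z$ over the intersection of $\Box$ with the ball of radius $r$ around $M$. As in Lemma 4.7, $V=V'+V''$, where $P$ maximizes $\langle V',\cdot\rangle$ over $\Box$ and $\langle V'',\cdot\rangle$ over the ball. Hence $\langle V',P-M\rangle\ge0$ and $\langle V'',P-M\rangle=r\|V''\|_2$.

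Take $Y=X'$ from Lemma 4.3. It is admissible with probability at least $1-(N+1)\delta$. It agrees with $P$ on the support of $V'$, so
$$z(Y)-z(M)\ge r\|V''\|_2+\langle V'',Y-P\rangle.$$
In any fixed unit direction, $Y-P$ exceeds $r$ with probability at most $\exp(-r^2/(4\sigma^2))\le\delta$. Apply this to the outer normals of the halfspaces and, if $V''\ne0$, to the direction of $-V''$. Outside these at most $2U+1$ events, $Y\in\mathcal C$ and $z(Y)\ge z(M)$. ∎

*Proof of Theorem 5.1.* Split the $D/2$ pairs into $p$ equal groups. Let $b_j(Y)$ be the sum of $Y_{n,2i-1}-Y_{n,2i}$ over all nodes $n$ and all pairs $i$ in group $j$. On the complete graph, message passing averages the rows. So any affine function of $b=(b_1,\dots,b_p)$ can serve as a first-layer pre-activation. Admissible perturbations move $b$ by at most $Q$ in the $L_1$ norm.

We have $b(X^0)=0$, while each $b_j(X^1)$ is a sum of $ND/(2p)$ independent signs. Khintchine's inequality with constant $1/\sqrt2$ gives $\mathbb E\|b(X^1)\|_1\ge\sqrt{NDp}/2$. Each of the $ND/2$ signs changes this norm by at most $2$. By McDiarmid's inequality, with probability at least $1-e^{-p/16}$,
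$$\|b(X^1)\|_1>\sqrt{NDp}/4.$$
For $Q\le\sqrt{NDp}/8$, integrality then gives $\|b(X^1)\|_1\ge2Q+1$.

For part 1, use
$$f=\sum_{\omega\in\{\pm1\}^p}\mathrm{ReLU}(\langle\omega,b\rangle-Q)-\tfrac12,$$
where each unit is averaged over its $N$ copies. In class $0$, all upper bounds are at most $0$, so the relaxed output is $-1/2$. In class $1$, all relaxed units are nonnegative. The unit whose $\omega$ matches the signs of $b(X^1)$ is at least $1$, so the relaxed output is at least $1/2$.

For part 2, take $p=D/2$ and note that $D\sqrt N/12\le\sqrt{NDp}/8$. The function $f=\|b\|_1-Q-\tfrac12$ needs $2p=D$ ReLUs per node. Under attack, it is at most $-1/2$ in class $0$, and at least $1/2$ in class $1$ on the event above. ∎

*Proof of Theorem 5.2.* Let $t$ be the center and $n$ a leaf. The message passing weights are $\hat A_{nn}=1/2$, $\hat A_{nt}=\hat A_{tn}=(2N)^{-1/2}$ and $\hat A_{tt}=1/N$.

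*Part 1.* By Kantorovich duality, there is a $1$-Lipschitz function $\varphi$ on the Hamming cube with $\mathbb E_{\nu_1}\varphi=W_1/2=-\mathbb E_{\nu_0}\varphi$. For $e\in\{0,1\}^D$, let $d_e$ be the affine function that equals the Hamming distance to $e$ on binary vectors. Put
$$\pi_e=3\,\mathrm{ReLU}(\tfrac23-d_e)-3\,\mathrm{ReLU}(\tfrac13-d_e)\in[0,1].$$
Evaluate these units at twice the aggregated input, which at a leaf is $Y_{n:}+\sqrt{2/N}\,Y_{t:}$. For $N\ge18D^2$, the second summand changes $d_e$ by at most $1/3$. For binary $Y$, the value of $\pi_e$ is therefore the indicator of $Y_{n:}=e$.

With output weights $\sqrt{2N}\varphi(e)$ we obtain, uniformly over binary $Y$,
$$f(Y)=\sum_{n\ne t}\varphi(Y_{n:})+O(N^{-1/2}).$$
An attack changes the sum by at most $Q$. The law of large numbers then gives robustness for $\alpha<W_1/2$.

For $\alpha>W_1/2$, couple the rows of $X^0$ and $X^1$ optimally and independently. With probability tending to $1$, we have $\|X^0-X^1\|_1\le2Q$. The two matrices then share a binary admissible perturbation. So for any classifier, the two robustness probabilities sum to at most $1+o(1)$.

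*Part 2.* Let $\mu_y$ be the mean of $\nu_y$, let $\mu=(\mu_0+\mu_1)/2$, and let $a=\mathrm{sign}(\mu_1-\mu_0)$. A single graph convolution computes
$$f(Y)=\sum_{n\ne t}\langle a,Y_{n:}-\mu\rangle+O(N^{-1/2}).$$
The summands have mean $\pm\Delta/2$, and even a fractional perturbation changes the sum by at most $Q$. This proves the claim for $\alpha<\Delta/2$.

For $\alpha>\Delta/2$, apply Theorem 4.2 with $\sigma=\sqrt D/2$ and $Q^*=N\Delta/2$. The local condition can be dropped because $q=D$. For every fixed $\varepsilon$ we have $k=o(N)$, so the global condition holds for large $N$. ∎
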